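\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wA}{\widetilde{A}}
\newcommand{\Dr}{\Delta_{\mathrm{rel}}}
\newcommand{\dd}{\partial\bar\partial}
\title{The set of stabilizing feedback laws for quasi-contractive linear control systems}
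\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We describe all stabilizing feedback laws, bounded or not, of a linear control system on a separable Hilbert space with a quasi-contractive semigroup and an admissible control operator. For finitely many inputs, a feedback relation generates an exponentially stable semigroup with square integrable controls if and only if it satisfies one resolvent inequality and its return difference satisfies the matrix Muckenhoupt condition. Among these laws, those of Salamon--Weiss type are exactly the ones whose Muckenhoupt weight is bounded above and below. For any separable input space, the set of laws is the image of an explicit convex set and, when nonempty, is contractible for a topology of strong resolvent type. For analytic semigroups and control operators whose degree of unboundedness is less than $1/2$, every law is regular.
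\end{abstract}

\section{Introduction and main results}

\paragraph{Notations.}
We write $\R^+:=(0,+\infty)$ and $\C_\omega^+:=\{\lambda\in\C:\re\lambda>\omega\}$. The unit disc is $\D$, and the unit circle $\T$ carries normalized Lebesgue measure. Inner products are linear in the first variable, and $\cL(X;U)$ is the space of bounded operators from $X$ to $U$. The Hardy space $H^2(\C_\omega^+;U)$ consists of the Laplace transforms of the functions $u$ with $e^{-\omega\cdot}u\in L^2(\R^+;U)$, and it has the norm $\|e^{-\omega\cdot}u\|_{L^2}$. The symbol $H^p$ alone refers to the disc. For $g\in L^1(\T)$, $P_+g$ is the holomorphic function on $\D$ whose Taylor coefficients are the Fourier coefficients of $g$ of nonnegative index. The letter $c$ denotes a positive constant that may change from line to line.

\subsection{Reminders and preliminaries}

The state space $X$ and the input space $U$ are separable complex Hilbert spaces. We study the system $[A,B]$ given by
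\begin{equation}\label{sys}
y_t(t)=Ay(t)+Bu(t),\qquad t\in\R^+,
\end{equation}
under the following standing assumption.
\begin{enumerate}
\item[$(H_1)$] $A$ generates a $C_0$-semigroup $S(\cdot)$ on $X$, and $B\in\cL(U;X_{-1})$ is admissible: $\int_0^1\|B^*S^*(t)\varphi\|^2dt\le c\|\varphi\|^2$ for $\varphi\in D(A^*)$.
\end{enumerate}
Here $X_{-1}$ is the extrapolation space of $A$, and $\wA\in\cL(X;X_{-1})$ will denote the extension of $A$. Fix $\omega_0\in\R$ with $\sup_{t\ge0}e^{-\omega_0t}\|S(t)\|<\infty$, and put
\[
b(\lambda):=(\lambda-\wA)^{-1}B\in\cL(U;X),\qquad\lambda\in\C_{\omega_0}^+.
\]
Let $\omega>\omega_0$. Admissibility implies that $b$ is bounded on $\C_\omega^+$, that the solutions of \eqref{sys} are continuous in $X$, and that $e^{-\omega t}\|y(t)\|\le c(\|y(0)\|+\|e^{-\omega\cdot}u\|_{L^2})$. An operator $C\in\cL(D(A);U)$ is an admissible observation operator if and only if $C(\cdot-A)^{-1}x\in H^2(\C_\omega^+;U)$ for every $x\in X$. See \cite[Chapter 4]{TW} for these facts.

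\begin{definition}\label{def-law}
A \emph{closed loop} is a pair $(M,K)$, where $M$ generates a $C_0$-semigroup $\cT(\cdot)$ on $X$ and $K\in\cL(D(M);U)$, such that
\[
Mx=\wA x+BKx\quad\text{and}\quad\int_0^1\|K\cT(t)x\|^2dt\le c\|x\|^2\qquad\text{for all }x\in D(M).
\]
It is a \emph{stabilizing feedback law} if $\cT(\cdot)$ is exponentially stable. The set of stabilizing feedback laws is denoted by $\fF$.
\end{definition}

For an element of $\fF$ the integral can be taken over $\R^+$. Thus $\fF$ is the set of feedback laws in the sense of \cite{LWXY,MTWY}, a notion that comes from linear quadratic theory.

The operator $K$ is defined only on $D(M)$, and $D(M)$ depends on $K$. To describe a candidate without knowing $M$, we use the Hilbert space
\[
\cG:=\{(x,u)\in X\times U:\wA x+Bu\in X\}
\]
with its graph norm, and the operators $\cE_\lambda(x,u):=\lambda x-\wA x-Bu$ from $\cG$ to $X$. A \emph{constraint} is a surjective operator $\Gamma\in\cL(\cG;U)$. It stands for the feedback relation, or boundary condition, $\Gamma(y(t),u(t))=0$. We set
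\[
Cx:=\Gamma(x,0)\quad(x\in D(A)),\qquad \Delta(\lambda)u:=\Gamma(b(\lambda)u,u)\quad(u\in U),
\]
and call $\Delta$ the \emph{return difference}. A bounded feedback $K$ corresponds to $\Gamma(x,u)=u-Kx$ and $\Delta=I-Kb$. For $\lambda\in\C_{\omega_0}^+$ and $f\in X$,
\begin{equation}\label{solve}
\cE_\lambda(x,u)=f\iff x=(\lambda-A)^{-1}f+b(\lambda)u,
\end{equation}
and for such a pair
\begin{equation}\label{gam}
\Gamma(x,u)=C(\lambda-A)^{-1}f+\Delta(\lambda)u.
\end{equation}
Wherever $\Delta(\lambda)$ is invertible, we write
\[
F(\lambda):=-\Delta(\lambda)^{-1}C(\lambda-A)^{-1}\in\cL(X;U).
\]

We say that $\Gamma$ \emph{defines} $(M,K)$ if $\ker\Gamma=\{(x,Kx):x\in D(M)\}$. Every closed loop is defined by a constraint. Indeed, by \eqref{solve}, for large real $\beta$ one can take
\begin{equation}\label{gbeta}
\Gamma_\beta(x,u):=u-K(\beta-M)^{-1}\cE_\beta(x,u).
\end{equation}
Two constraints with the same kernel differ by an invertible left factor in $\cL(U)$.

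\begin{definition}
A closed loop defined by $\Gamma$ is \emph{of Salamon--Weiss type} if $C$ is admissible and both $\Delta$ and $\Delta^{-1}$ are bounded on some right half-plane. It is \emph{regular} if, in addition, $\Delta(\lambda)$ has a strong limit as $\lambda\to+\infty$ along the real axis.
\end{definition}

In the language of \cite{Sal,Sta,W}, the first property says that $(A,B,-C)$, with transfer function $I-\Delta$, is a well-posed system for which the identity is an admissible feedback.

\begin{definition}
An almost everywhere positive definite matrix function $W$ on $\R$ is a \emph{Muckenhoupt weight} if $W$ and $W^{-1}$ are locally integrable and
\[
\sup_I\Big\|\Big(\frac1{|I|}\int_IW\Big)^{1/2}\Big(\frac1{|I|}\int_IW^{-1}\Big)^{1/2}\Big\|<\infty,
\]
where $I$ runs over the bounded intervals.
\end{definition}

\subsection{Problems and motivation}

We consider two problems.
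\begin{enumerate}
\item[$(P1)$] Describe the set $\fF$. Which constraints define its elements, and what is its structure?
\item[$(P2)$] Determine which elements of $\fF$ are of Salamon--Weiss type.
\end{enumerate}

Both come from the paper of Ma, Tr\'elat, Wang and Yu \cite{MTWY}. For analytic systems with a suitable spectral decomposition, they prove that $\fF$ contains a bounded feedback as soon as it is nonempty. In \cite[Section 1.4]{MTWY} they point out that no description is known of the set of unbounded laws produced by the usual design methods, not even whether it has a linear structure. They also list as open the relation between Definition \ref{def-law} and the framework of well-posed and regular systems.

The main difficulty in $(P1)$ is generation. Once a constraint is known to define a closed loop, the Gearhart--Pr\"uss theorem decides its stability. The standard tool for generation is the feedback theorem of Salamon and Weiss, but its hypotheses are only sufficient. We need a version whose hypotheses are also necessary.

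\subsection{Main results and novelties}

We shall use the following assumptions.
\begin{enumerate}
\item[$(H_2)$] The semigroup is quasi-contractive: for some equivalent inner product on $X$ and some $\omega_0\in\R$, $\|S(t)\|\le e^{\omega_0t}$ for all $t\ge0$.
\item[$(H_3)$] $U=\C^m$ with $1\le m<\infty$.
\end{enumerate}
Whenever $(H_2)$ is assumed, we use that inner product and that number $\omega_0$. Under $(H_3)$ we put
\[
W_\omega(\tau):=\Delta(\omega+i\tau)\Delta(\omega+i\tau)^*,\qquad\tau\in\R,\ \omega>\omega_0.
\]

\begin{theorem}\label{main}
Assume $(H_1)$, $(H_2)$ and $(H_3)$, and let $\Gamma$ be a constraint.
\begin{enumerate}
\item[$(i)$] $\Gamma$ defines a closed loop if and only if there is $\omega>\omega_0$ such that $\Delta$ is invertible on $\C_\omega^+$, $W_\omega$ is a Muckenhoupt weight, and
\begin{equation}\label{test}
\sup_{\lambda\in\C_\omega^+}(\re\lambda-\omega)\,\|\Delta(\lambda)^{-1}C(\lambda-A)^{-1}\|^2<\infty.
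\end{equation}
\item[$(ii)$] $\Gamma$ defines a stabilizing feedback law if and only if
\begin{equation}\label{res}
\|x\|^2+\re\lambda\,\|u\|^2\le c\,\|\lambda x-\wA x-Bu\|^2\quad\text{for all }\lambda\in\C_0^+,\ (x,u)\in\ker\Gamma,
\end{equation}
and $W_\omega$ is a Muckenhoupt weight for some $\omega>\max\{\omega_0,0\}$. It is then a Muckenhoupt weight for every such $\omega$.
\item[$(iii)$] A closed loop defined by $\Gamma$ is of Salamon--Weiss type if and only if $W_\omega$ and $W_\omega^{-1}$ are bounded on $\R$ for each sufficiently large $\omega$.
\end{enumerate}
\end{theorem}

\begin{remark}
We comment on the hypotheses.
\begin{enumerate}
\item[$(i)$] No compactness, analyticity or spectral decomposition is required of $A$, and $C$ is not assumed to be admissible. The necessity of the conditions does not use $(H_2)$.
\item[$(ii)$] If $B=0$ and $\Gamma(x,u)=u+Cx$, then $\Delta=I$, and part $(i)$ becomes the Weiss resolvent test for the admissibility of $C$. For contraction semigroups and finitely many outputs, this is the theorem of Jacob and Partington \cite{JP}. The counterexamples to that test show that neither $(H_2)$ \cite{JZ} nor $(H_3)$ \cite{JPP} can be omitted. (In the second case, take a direct sum of rescaled copies to get a counterexample in finite time.)
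\item[$(iii)$] The Muckenhoupt condition does not follow from \eqref{res}, and it cannot be replaced by the boundedness of $W_\omega^{\pm1}$. See Section \ref{sec-ex}.
\end{enumerate}
\end{remark}

For exactly controllable systems, the test involves only one $m\times m$ matrix function, as in the classical Nyquist criterion. A function on $\C_0^+$ is called outer if it becomes an outer function on $\D$ under the substitution $\lambda=(1-z)/(1+z)$.

\begin{corollary}\label{nyq}
Assume $(H_1)$ and $(H_3)$, and let $[A,B]$ be exactly controllable in some finite time. Let $\Gamma_0$, with return difference $\Delta_0$, define a stabilizing feedback law of Salamon--Weiss type. For every constraint $\Gamma$, the function $\Dr:=\Delta\Delta_0^{-1}$ extends holomorphically to a neighborhood of $\overline{\C_0^+}$. Moreover:
\begin{enumerate}
\item[$(i)$] $\Gamma$ defines a stabilizing feedback law if and only if $\det\Dr$ is outer and $\tau\mapsto\Dr(i\tau)\Dr(i\tau)^*$ is a Muckenhoupt weight.
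\item[$(ii)$] Let $m=1$, and normalize the constraint of each law by $\int_\R|\Dr(i\tau)|^2\frac{d\tau}{1+\tau^2}=1$. Then $(M,K)\mapsto|\Dr(i\cdot)|^2$ is a bijection from $\fF$ onto a convex set of weights.
\end{enumerate}
\end{corollary}

A reference law $\Gamma_0$ always exists here, by a theorem of Mikkola \cite{Mik}.

We now allow infinitely many inputs. Fix $\beta>\max\{\omega_0,0\}$. Let $\mathfrak C$ be the set of pairs $(Q,Z)\in\cL(X)\times\cL(X;U)$, with $Q$ positive and boundedly invertible, such that
\begin{equation}\label{lmi}
2\beta Y^*Q^{-1}Y+Y^*Y+Z^*Z\le Y+Y^*,\qquad Y:=(\beta-A)^{-1}Q+b(\beta)Z.
\end{equation}
To $(M,K)\in\fF$ we attach $F_K:=K(\beta-M)^{-1}$, which determines the law by \eqref{gbeta}, and the cost operator $P_K\in\cL(X)$ given by
\[
\langle P_Kx,x\rangle:=\int_0^\infty\big(\|\cT(t)x\|^2+\|K\cT(t)x\|^2\big)dt,\qquad x\in D(M).
\]
Each set $\fF_r:=\{(M,K)\in\fF:\|P_K\|\le r\}$ is given the topology of strong convergence of $F_K$ and $F_K^*$. A subset of $\fF$ is called open if its intersection with each $\fF_r$ is open in $\fF_r$.

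\begin{theorem}\label{convex}
Assume $(H_1)$ and $(H_2)$. The set $\mathfrak C$ is convex. For $(Q,Z)\in\mathfrak C$ the operator $Y$ is injective, and the formulas
\begin{equation}\label{param}
D(M)=YX,\qquad M=\beta-QY^{-1},\qquad K=ZY^{-1}
\end{equation}
define a map from $\mathfrak C$ onto $\fF$. If $\fF$ is nonempty, it is contractible for the above topology.
\end{theorem}

The last result concerns parabolic systems. It uses neither $(H_2)$ nor $(H_3)$, but the following assumption.
\begin{enumerate}
\item[$(H_4)$] There are $\omega_1>\max\{\omega_0,0\}$ and $\delta>0$ such that $\|b(\lambda)\|\le c|\lambda|^{-\frac12-\delta}$ on $\C_{\omega_1}^+$.
\end{enumerate}
This holds if $S(\cdot)$ is analytic and $B$ is bounded into the fractional extrapolation space $X_{-\gamma}$ with $\gamma<\frac12$. If $\frac12\le\gamma<1$, it holds in the state space $X_{-1/2}$, which is the space where \cite{MTWY} applies Definition \ref{def-law}. Let $\cO$ be the Banach space of admissible observation operators $C\in\cL(D(A);U)$, with the norm of $x\mapsto C(\cdot-A)^{-1}x$ as a map from $X$ to $H^2(\C_{\omega_1}^+;U)$.

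\begin{theorem}\label{parab}
Assume $(H_1)$ and $(H_4)$. Each closed loop is defined by exactly one constraint such that $\|\Delta(\lambda)-I\|\to0$ as $|\lambda|\to\infty$ in $\C_{\omega_1}^+$. The resulting map $(M,K)\mapsto C$ is a bijection from the set of closed loops onto $\cO$, and it maps $\fF$ onto an open subset of $\cO$. In particular, every closed loop is regular.
\end{theorem}

\noindent\textbf{Novelties.}
$(i)$ Under $(H_1)$--$(H_3)$, Theorem \ref{main} gives a necessary and sufficient form of the feedback theorem. Together with Theorem \ref{convex}, it answers $(P1)$ for this class of systems.

\smallskip
$(ii)$ Problem $(P2)$ is answered law by law. Under $(H_1)$--$(H_3)$, the two frameworks differ exactly as Muckenhoupt weights differ from weights that are bounded above and below. Under $(H_1)$ and $(H_4)$, they contain the same laws.

\subsection{Comments on related works}

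The feedback theory of well-posed systems is due to Salamon \cite{Sal} and Weiss \cite{W}; see also \cite{Sta}. Its relation with the finite cost condition was studied in \cite{WR}. Mikkola \cite{Mik} proved that the finite cost condition yields at least one stabilizing law of Salamon--Weiss type. Particular unbounded laws are constructed, for instance, by Gramian methods in \cite{MWY} and by Fredholm backstepping in \cite{GHMXZ,HL}. These works prove that laws exist, whereas we describe all of them. The paper \cite{HL} also treats non-admissible control operators, which we do not.

Muckenhoupt weights appear in Pavlov's characterization of Riesz bases of exponentials \cite{Pav}, which concerns boundary conditions for the operator $d/d\xi$. To our knowledge, the generation theorem closest to ours is that of Gubreev and Latushkin \cite{GL}. They use matrix Muckenhoupt weights to treat finite-rank resolvent perturbations of a generator with empty spectrum. Theorem \ref{main} makes no spectral assumption. On the other hand, it requires $(H_2)$ and admissibility of $B$, and it includes admissibility of $K$ in the property that it characterizes.

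Our proof uses the theorem of Treil and Volberg \cite{TV} on matrix weights. Its other main step is a weighted estimate for a Hankel operator, related to the two-weight commutator theorems of Bloom \cite{Bl} and of Isralowitz, Pott and Treil \cite{IPT}. One side of our operator is infinite-dimensional, so we prove the estimate directly. The use of Green's formula with Uchiyama's lemma follows Treil's treatment of the unweighted case \cite{Tr}. Logarithms of determinants are used to produce Carleson measures in \cite{TV,TV2}.

In finite dimension, the change of variables behind \eqref{lmi} is classical \cite{BPG}, and the topology of the set of stabilizing gains is studied in \cite{BMM}. The convexity in Corollary \ref{nyq} rests on a known property of moduli of functions in backward shift invariant subspaces \cite{Dy}, whose short proof we include.

\subsection{Structure of the paper}

Section \ref{sec-pre} reduces the generation problem to an estimate on the disc. Section \ref{sec-key} proves that estimate. The main results are proved in Section \ref{sec-proofs}, and Section \ref{sec-ex} contains two examples.

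\section{Preliminary results}\label{sec-pre}

\subsection{Closed loops and Hardy spaces}

\begin{lemma}\label{hardy}
Assume $(H_1)$. For a constraint $\Gamma$ and $\omega>\omega_0$, the following are equivalent:
\begin{enumerate}
\item[$(i)$] $\Gamma$ defines a closed loop $(M,K)$ whose semigroup has growth bound less than $\omega$.
\item[$(ii)$] $\Delta$ is invertible on $\C_\omega^+$, and $F(\cdot)x\in H^2(\C_\omega^+;U)$ for every $x\in X$.
\end{enumerate}
In this case $F(\lambda)=K(\lambda-M)^{-1}$ on $\C_\omega^+$. Moreover, $\cT(\cdot)x$ solves \eqref{sys} for the control whose Laplace transform is $F(\cdot)x$.
\end{lemma}

\begin{proof}
Suppose $(i)$, and let $\lambda\in\C_\omega^+$. The map $\cE_\lambda:\ker\Gamma\to X$ is bijective and $\Gamma$ is onto. Hence $(\cE_\lambda,\Gamma):\cG\to X\times U$ is bijective. By \eqref{solve} and \eqref{gam}, $\Delta(\lambda)$ is invertible and $F(\lambda)=K(\lambda-M)^{-1}$. Since $K$ is admissible for $\cT(\cdot)$, $(ii)$ follows.

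Suppose $(ii)$. Let $u_x$ be the function with Laplace transform $F(\cdot)x$. The closed graph theorem gives $\|e^{-\omega\cdot}u_x\|_{L^2}\le c\|x\|$. Let $\cT(t)x$ be the solution of \eqref{sys} with initial state $x$ and control $u_x$. The family $\cT(\cdot)$ is strongly continuous and exponentially bounded, and $\cT(0)=I$. Its Laplace transform is
\[
R(\lambda):=(\lambda-A)^{-1}+b(\lambda)F(\lambda).
\]
By \eqref{solve} and \eqref{gam}, $(R(\lambda)f,F(\lambda)f)$ is the only element of $\ker\Gamma$ that $\cE_\lambda$ maps to $f$. Since $\cE_\mu(x,u)=\cE_\lambda(x,u)+(\mu-\lambda)x$, the function $R$ satisfies the resolvent identity. Also $\lambda R(\lambda)\to I$ strongly as $\lambda\to+\infty$. Therefore $R(\lambda)$ is injective and is the resolvent of a closed operator $M$. It follows that $\cT(\cdot)$ is a $C_0$-semigroup with generator $M$ \cite[Section 3.1]{ABHN}.

Consequently $\ker\Gamma$ is the graph of $K:=F(\lambda)(\lambda-M)\in\cL(D(M);U)$, and $Mx=\wA x+BKx$ on $D(M)$. For $x\in D(M)$, the functions $K\cT(\cdot)x$ and $u_x$ have the same Laplace transform. Thus $(M,K)$ is a closed loop. Finally, $R(\cdot)x\in H^2(\C_\omega^+;X)$ for every $x$, because $b$ is bounded on $\C_\omega^+$. By Datko's theorem, the growth bound of $\cT(\cdot)$ is less than $\omega$.
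\end{proof}

\subsection{Passage to the disc}\label{sec-disc}

In this subsection we assume $(H_1)$, $(H_3)$ and $\omega_0<0$. Let $\lambda=(1-z)/(1+z)$ with $z\in\D$. The map
\begin{equation}\label{unit}
g\longmapsto\Big(\lambda\mapsto\frac{\sqrt2}{1+\lambda}\,g(z)\Big)
\end{equation}
is unitary from $H^2$ onto $H^2(\C_0^+)$. Define
\begin{gather*}
T:=(I+A)(I-A)^{-1},\quad\mathsf B:=\sqrt2\,b(1),\quad\mathsf C:=\sqrt2\,C(I-A)^{-1},\quad\mathsf D:=\Delta(1),\\
O(z):=\mathsf C(I-zT)^{-1}.
\end{gather*}
We have $(\lambda-A)^{-1}=(1+z)(I-A)^{-1}(I-zT)^{-1}$ and $b(\lambda)-b(1)=(1-\lambda)(\lambda-A)^{-1}b(1)$. Regarding $\Delta$ as a function of $z$, we obtain
\begin{equation}\label{cay}
C(\lambda-A)^{-1}=\frac{\sqrt2}{1+\lambda}\,O(z),\qquad\Delta(z)=\mathsf D+zO(z)\mathsf B.
\end{equation}
Since $\re\lambda=(1-|z|^2)/|1+z|^2$, it follows that, wherever $\Delta$ is invertible,
\begin{equation}\label{pt}
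2\re\lambda\,\|F(\lambda)\|^2=(1-|z|^2)\|\Delta(z)^{-1}O(z)\|^2.
\end{equation}

The first identity in \eqref{cay}, written for $(A^*,B^*)$ in place of $(A,C)$, gives
\[
\sum_{k\ge0}\|\mathsf B^*T^{*k}\varphi\|^2=\int_0^\infty\|B^*S^*(t)\varphi\|^2dt,\qquad\varphi\in D(A^*).
\]
Let $H^2_-$ be the space of functions $v(\zeta)=\sum_{k\ge0}\bar\zeta^{k+1}v_k$ in $L^2(\T;\C^m)$. By the last identity, $\Phi v:=\sum_kT^k\mathsf Bv_k$ defines a bounded operator from $H^2_-$ to $X$, and $\Phi$ is onto if $[A,B]$ is exactly controllable. The same identity shows that the entries of $\Delta$ belong to $H^2$. Comparing Fourier coefficients, we find
\begin{equation}\label{hank}
P_+(\Delta v)=O(\cdot)\Phi v,\qquad v\in H^2_-.
\end{equation}

On $\T$ we put $W:=\Delta\Delta^*$. This integrable function is $W_0$ written in the variable $\zeta=(1-i\tau)/(1+i\tau)$. We need two known results.

\begin{lemma}\label{known}
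\begin{enumerate}
\item[$(i)$] (Treil and Volberg \cite{TV}.) $W_0$ is a Muckenhoupt weight if and only if $W^{-1}\in L^1(\T)$ and
\[
\int_\T\langle W^{-1}P_+p,P_+p\rangle\le c\int_\T\langle W^{-1}p,p\rangle
\]
for all $\C^m$-valued trigonometric polynomials $p$.
\item[$(ii)$] (Wiener and Masani \cite{WM}.) If $\log\det W\in L^1(\T)$, then $W=\Theta^*\Theta$ on $\T$, where the $m\times m$ matrix function $\Theta$ has entries in $H^2$ and $\det\Theta$ is outer.
\end{enumerate}
\end{lemma}

Statement $(i)$ is the theorem of \cite{TV} for the weight $W_0^{-1}$, transferred to the circle. The transfer is legitimate because \eqref{unit}, applied to boundary values, preserves weighted $L^2$ norms and intertwines the two Riesz projections.

We write $\partial,\bar\partial$ for the Wirtinger derivatives. For $g\in C^2(\D)$ and $0<r<1$, Green's formula reads
\begin{equation}\label{green}
\int_\T g(r\zeta)-g(0)=\frac2\pi\int_{|z|<r}\dd g(z)\log\frac r{|z|}\,d\mathrm{Area}(z).
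\end{equation}
Let $d\nu:=\frac2\pi\log\frac1{|z|}\,d\mathrm{Area}$. The second inequality below is Uchiyama's lemma.

\begin{lemma}\label{uch}
Let $s\in C^2(\D)$ be subharmonic with $-a\le s\le0$. Every Hilbert space valued $\psi\in H^2$ satisfies
\[
\int_\D\|\psi'\|^2d\nu\le\|\psi\|_{L^2(\T)}^2,\qquad\int_\D\dd s\,\|\psi\|^2d\nu\le e^a\|\psi\|_{L^2(\T)}^2.
\]
The same holds for antiholomorphic polynomials $\psi$, with $\bar\partial\psi$ in place of $\psi'$.
\end{lemma}

\begin{proof}
We have $\dd\|\psi\|^2=\|\psi'\|^2$ and
\[
\dd(e^s\|\psi\|^2)=e^s\big(\dd s\,\|\psi\|^2+\|\psi'+(\partial s)\psi\|^2\big)\ge e^{-a}\dd s\,\|\psi\|^2.
\]
Apply \eqref{green} and let $r\to1$. For the last statement, replace $z$ by $\bar z$.
\end{proof}

\section{The Muckenhoupt criterion on the disc}\label{sec-key}

We keep the assumptions and the notation of Section \ref{sec-disc}.

\begin{proposition}\label{key}
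Consider the following statements.
\begin{enumerate}
\item[$(a)$] $\Delta$ is invertible on $\D$, and $\Delta^{-1}O(\cdot)x\in H^2$ for every $x\in X$.
\item[$(b)$] $\Delta$ is invertible on $\D$, $W_0$ is a Muckenhoupt weight, and
\[
\kappa:=\sup_{z\in\D}(1-|z|^2)\|\Delta(z)^{-1}O(z)\|^2<\infty.
\]
\item[$(c)$] $\det\Delta$ is outer and $W_0$ is a Muckenhoupt weight.
\end{enumerate}
Statement $(a)$ implies $(b)$, $(c)$ and $\Delta^{-1}\in H^2$. If $\|S(t)\|\le e^{\omega_0t}$ for all $t\ge0$, then $(b)$ implies $(a)$. If $[A,B]$ is exactly controllable, then $(c)$ implies $(a)$.
\end{proposition}

\begin{proof}
There are five steps. Step 1 proves the consequences of $(a)$. Step 2 reduces the converse implications to a representation of $O(\cdot)x$, which is immediate for exactly controllable systems. Steps 3--5 obtain this representation from $(b)$.

\medskip
\emph{Step 1. Consequences of $(a)$.}

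By the closed graph theorem, $\|\Delta^{-1}O(\cdot)x\|_{H^2}\le c\|x\|$. Point evaluation gives $\kappa<\infty$. By \eqref{cay},
\[
\Delta(z)^{-1}\mathsf D=I-z\Delta(z)^{-1}O(z)\mathsf B,
\]
and $\mathsf D$ is invertible, being the value of $\Delta$ at $z=0$. Hence $\Delta^{-1}\in H^2$, and so $W^{-1}\in L^1(\T)$. Both $\det\Delta$ and its reciprocal belong to $H^{2/m}$, so $\det\Delta$ is outer.

Let $p$ be a trigonometric polynomial. Write $\Delta^{-1}p=h+v$ with $h\in H^2$ and $v\in H^2_-$. By \eqref{hank}, $P_+p=\Delta h+O(\cdot)\Phi v$. Therefore
\[
\|\Delta^{-1}P_+p\|_{L^2}\le\|h\|_{L^2}+c\|\Phi v\|\le c\|\Delta^{-1}p\|_{L^2}.
\]
Since $\langle W^{-1}p,p\rangle=\|\Delta^{-1}p\|^2$, Lemma \ref{known}$(i)$ shows that $W_0$ is a Muckenhoupt weight.

\medskip
\emph{Step 2. Statement $(a)$ holds if $(c)$ holds and if, for every $x\in X$,}
\begin{equation}\label{rep}
O(\cdot)x=P_+(\Delta h)\quad\text{for some }h\in L^2(\T;\C^m).
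\end{equation}

The function $\Delta h$ belongs to the weighted space $L^2(W^{-1})$. Since $W$ and $W^{-1}$ are integrable, this space embeds continuously in $L^1$, and the trigonometric polynomials are dense in it. By Lemma \ref{known}$(i)$, $f:=P_+(\Delta h)$ belongs to $H^1\cap L^2(W^{-1})$. Because $\det\Delta$ is outer, the components of
\[
\Delta^{-1}f=\frac{(\operatorname{adj}\Delta)f}{\det\Delta}
\]
belong to the Smirnov class. Their boundary values are in $L^2$, so they are in $H^2$ \cite[Theorem 2.11]{Du}. This proves $(a)$.

If $[A,B]$ is exactly controllable, then $\Phi$ is onto and \eqref{rep} follows from \eqref{hank}. Thus $(c)$ implies $(a)$ in that case.

\medskip
From now on we assume $(b)$ and $\|S(t)\|\le e^{\omega_0t}$. It remains to prove that $\det\Delta$ is outer and that \eqref{rep} holds.

\medskip
\emph{Step 3. We compare $\Delta$ with a factor of $W$ taken in the opposite order.}

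Let $\widehat W$ be the Poisson extension of $W$, and put $\Psi(z):=(1-|z|^2)O(z)O(z)^*$. For a scalar $g\in H^2$, the Poisson extension of $|g|^2$ at $z$ equals
\[
|g(z)|^2+(1-|z|^2)\Big\|\frac{g(\cdot)-g(z)}{\cdot-z}\Big\|_{H^2}^2.
\]
By \eqref{cay}, $(\Delta(\zeta)-\Delta(z))/(\zeta-z)=O(z)(I-\zeta T)^{-1}\mathsf B$ for $\zeta\in\D$. Apply the scalar identity to the entries of the rows $e^*\Delta$, $e\in\C^m$. This gives
\[
\widehat W(z)=\Delta(z)\Delta(z)^*+(1-|z|^2)O(z)\Phi\Phi^*O(z)^*.
\]
The definition of $\kappa$ means that $\Psi\le\kappa\Delta\Delta^*$ on $\D$. Hence $\widehat W\le(1+\kappa\|\Phi\|^2)\Delta\Delta^*$ on $\D$.

The function $\det\Delta$ is a nonzero element of $H^{2/m}$, so $\log\det W\in L^1(\T)$. Let $\Theta$ be given by Lemma \ref{known}$(ii)$. Then $\Theta$ is invertible on $\D$, and $\Theta^*\Theta\le\widehat W$ by the scalar identity above. Define on $\D$
\[
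V:=2\widehat W-\Theta^*\Theta+\Psi.
\]
For some constant $c_1\ge1$ we have $\Theta^*\Theta\le V\le c_1\Delta\Delta^*$. The outer function $\det\Theta$ has the same boundary modulus as $\det\Delta$, so $|\det\Delta|\le|\det\Theta|$ on $\D$. Taking determinants, we get
\begin{equation}\label{det}
|\det\Theta|^2\le\det V\le c_1^m|\det\Delta|^2\le c_1^m|\det\Theta|^2.
\end{equation}
Thus the inner factor of $\det\Delta$ is bounded away from zero. It is therefore constant, and $\det\Delta$ is outer.

The matrix $(\Theta^*)^{-1}V\Theta^{-1}$ has all its eigenvalues at least $1$, and their product is at most $c_1^m$. Consequently
\begin{equation}\label{comp}
V\le c_1^m\,\Theta^*\Theta\quad\text{on }\D.
\end{equation}

\medskip
\emph{Step 4. We construct a Carleson measure.}

Let $\varphi\in X$ and $\xi:=(I-A^*)^{-1}\varphi$. Then
\[
\|\varphi\|^2-\|T^*\varphi\|^2=-4\re\langle A^*\xi,\xi\rangle\ge4|\omega_0|\,\|\xi\|^2.
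\]
So $T$ is a contraction. Applying this inequality to $T^{*k}\varphi$ and summing over $k$, we see that $T^{*k}\xi\to0$. By density, $T^{*k}\to0$ strongly. With $\mathsf R:=(I-TT^*)^{1/2}$, a telescoping sum gives
\begin{equation}\label{iso}
\|\varphi\|^2=\sum_{k\ge0}\|\mathsf RT^{*k}\varphi\|^2,\qquad\varphi\in X.
\end{equation}

Put $G(z):=zO(z)\mathsf R\in\cL(X;\C^m)$. We have $O'=\mathsf C(I-zT)^{-2}T$ and $(zO)'=\mathsf C(I-zT)^{-2}$. Hence
\[
\dd\Psi=O'O'^*-(zO)'(zO)'^*=-G'G'^*.
\]
Since $\widehat W$ is harmonic, $\dd V=-\Theta'^*\Theta'-G'G'^*$.

Consider $s:=\log|\det\Theta|^2-\log\det V$. By \eqref{det}, $-m\log c_1\le s\le0$. The first term of $s$ is harmonic, so
\[
\dd s=-\tr(V^{-1}\dd V)+\tr(V^{-1}\partial V\,V^{-1}\bar\partial V).
\]
The last trace is nonnegative because $\bar\partial V=(\partial V)^*$. By \eqref{comp}, $V^{-1}\ge c_1^{-m}\Theta^{-1}(\Theta^{-1})^*$. Therefore
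\[
\dd s\ge c_1^{-m}\big(\|\Theta'\Theta^{-1}\|^2+\|G'^*\Theta^{-1}\|^2\big).
\]
Set $q:=\|\Theta'\Theta^{-1}\|+\|G'^*\Theta^{-1}\|$. Lemma \ref{uch} yields
\begin{equation}\label{carl}
\int_\D\big(\|\psi'\|+q\|\psi\|\big)^2d\nu\le c\|\psi\|_{L^2(\T)}^2,\qquad
\int_\D\big(\|\bar\partial v\|+q\|v\|\big)^2d\nu\le c\|v\|_{L^2(\T)}^2
\end{equation}
for every $\C^m$-valued $\psi\in H^2$ and every $X$-valued antiholomorphic polynomial $v$.

\medskip
\emph{Step 5. We prove \eqref{rep}.}

For a $\C^m$-valued polynomial $p(z)=\sum_{n\ge0}z^np_n$, let $Jp:=\sum_nT^{*n}\mathsf C^*p_n\in X$. We claim that
\begin{equation}\label{J}
\|Jp\|\le c\|\Delta^*p\|_{L^2(\T)}.
\end{equation}
Let $v(z)=\sum_{k\ge0}\bar z^{k+1}v_k$ be a finite sum with $v_k\in X$, and put $g(z):=\langle G(z)^*p(z),v(z)\rangle$. Then $g(0)=0$. Since $G(z)^*=\sum_{j\ge0}\bar z^{j+1}\mathsf RT^{*j}\mathsf C^*$,
\[
\int_\T g(r\zeta)=\sum_{n,k}r^{2(n+k+1)}\langle\mathsf RT^{*(n+k)}\mathsf C^*p_n,v_k\rangle\longrightarrow\sum_k\langle\mathsf RT^{*k}Jp,v_k\rangle\quad\text{as }r\to1.
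\]
On the other hand,
\[
\dd g=\langle G'^*p',v\rangle+\langle G'^*p,\bar\partial v\rangle.
\]
Let $\psi:=\Theta p\in H^2$. Then $\|\psi\|_{L^2}=\|\Delta^*p\|_{L^2}$ and $\Theta p'=\psi'-\Theta'\Theta^{-1}\psi$. It follows that $\|G'^*p\|\le q\|\psi\|$ and $\|G'^*p'\|\le q(\|\psi'\|+q\|\psi\|)$. Hence
\[
|\dd g|\le\big(\|\psi'\|+q\|\psi\|\big)\big(\|\bar\partial v\|+q\|v\|\big).
\]
By \eqref{green}, the Cauchy--Schwarz inequality and \eqref{carl},
\[
\Big|\sum_k\langle\mathsf RT^{*k}Jp,v_k\rangle\Big|\le c\|\Delta^*p\|_{L^2}\Big(\sum_k\|v_k\|^2\Big)^{1/2}.
\]
Taking the supremum over $(v_k)$ and using \eqref{iso}, we obtain \eqref{J}.

Now fix $x\in X$. By \eqref{J} and the Riesz representation theorem, there is $h\in L^2(\T;\C^m)$ such that, for every polynomial $p$,
\[
\sum_n\langle\mathsf CT^nx,p_n\rangle=\langle x,Jp\rangle=\int_\T\langle h,\Delta^*p\rangle=\int_\T\langle\Delta h,p\rangle.
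\]
So the $n$-th Fourier coefficient of $\Delta h$ is $\mathsf CT^nx$ for all $n\ge0$. This is \eqref{rep}, and Step 2 gives $(a)$.
\end{proof}

\section{Proofs of the main results}\label{sec-proofs}

\begin{proof}[Proof of Theorem \ref{main}]
$(i)$ Fix $\omega>\omega_0$. Replacing $A$ by $A-\omega$ does not change $\cG$ or $\Gamma$, and it translates the variable $\lambda$ by $\omega$. So we may suppose that $\omega=0>\omega_0$. By \eqref{unit} and \eqref{cay}, statement $(ii)$ of Lemma \ref{hardy} is statement $(a)$ of Proposition \ref{key}. By \eqref{pt}, the conditions of the theorem are statement $(b)$. Hence these conditions hold for a given $\omega>\omega_0$ if and only if $\Gamma$ defines a closed loop with growth bound less than $\omega$. This proves $(i)$.

$(ii)$ Let $\Gamma$ define $(M,K)\in\fF$. Then $(\lambda-M)^{-1}$ is bounded on $\C_0^+$. Admissibility of $K$ on $\R^+$ gives $\re\lambda\,\|K(\lambda-M)^{-1}\|^2\le c$ there. These two bounds are \eqref{res}. By the proof of $(i)$, $W_\omega$ is a Muckenhoupt weight for every $\omega>\max\{\omega_0,0\}$.

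Conversely, assume \eqref{res} and the Muckenhoupt condition for one such $\omega$. Let $\lambda\in\C_\omega^+$. If $\Delta(\lambda)u=0$, then \eqref{res} applied to $(b(\lambda)u,u)$ gives $u=0$. So the matrix $\Delta(\lambda)$ is invertible. By \eqref{solve}, \eqref{gam} and \eqref{res}, $\re\lambda\,\|F(\lambda)\|^2\le c$, which implies \eqref{test}. By $(i)$, $\Gamma$ defines a closed loop $(M,K)$.

Inequality \eqref{res} now gives $\|x\|\le c\|(\lambda-M)x\|$ for $x\in D(M)$ and $\lambda\in\C_0^+$. Thus $\C_0^+$ contains no boundary point of the spectrum of $M$. It meets the resolvent set and is connected, so it lies in the resolvent set, and the resolvent is bounded on it. By the Gearhart--Pr\"uss theorem \cite{Pr}, $\cT(\cdot)$ is exponentially stable.

$(iii)$ Necessity is immediate from the definition. For sufficiency, choose $\omega$ larger than $\omega_0$ and than the growth bound of $\cT(\cdot)$, with $W_\omega^{\pm1}$ bounded. After translation and passage to the disc, $\Delta$ and $\Delta^{-1}$ belong to $H^2$ by Proposition \ref{key}, and they have bounded boundary values. So they are bounded on $\C_\omega^+$. Then $C(\cdot-A)^{-1}x=-\Delta F(\cdot)x$ belongs to $H^2(\C_\omega^+;U)$ for every $x$, and $C$ is admissible.
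\end{proof}

\begin{proof}[Proof of Corollary \ref{nyq}]
\emph{Step 1. Reduction to a stable pair.}
Let $\Gamma_0$ define $(M_0,K_0)$, and let $C_0:=\Gamma_0(\cdot,0)$. Fix a large real $\mu$ and put
\[
n:=b(\mu)\Delta_0(\mu)^{-1},\qquad B_0:=(\mu-\widetilde M_0)n,
\]
where $\widetilde M_0$ is the extension of $M_0$ to $X$. Each $(x,u)\in\cG$ has a unique decomposition
\[
(x,u)=(x_0,K_0x_0)+(nv,\Delta_0(\mu)^{-1}v),\qquad x_0\in D(M_0),\quad v=\Gamma_0(x,u).
\]
Then $\wA x+Bu=M_0x_0+\mu nv=\widetilde M_0x+B_0v$. Therefore $(x,u)\mapsto(x,v)$ is an isomorphism from $\cG$ onto the corresponding space for $[M_0,B_0]$, and it preserves the operators $\cE_\lambda$. For large $\re\lambda$ it follows that
\[
(\lambda-\widetilde M_0)^{-1}B_0=b(\lambda)\Delta_0(\lambda)^{-1}.
\]
So the return difference of $\Gamma$ for the new pair is $\Dr$. Since $M_0$ is exponentially stable, $\Dr$ extends holomorphically to a neighborhood of $\overline{\C_0^+}$.

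The functions $\Delta_0^{\pm1}$ are bounded on a right half-plane. Multiplication of Laplace transforms by them therefore induces mutually inverse bounded operators on $L^2(0,t;U)$, for every $t>0$. By the last displayed formula, $B_0$ is admissible for $M_0$ and $[M_0,B_0]$ is exactly controllable.

If $\cE_\lambda(x,u)=f$, then $v=C_0(\lambda-A)^{-1}f+\Delta_0(\lambda)u$ by \eqref{gam}. Since $C_0$ is admissible, condition $(ii)$ of Lemma \ref{hardy} is the same for both pairs when $\omega$ is large. The resulting generator $M$ is also the same. Thus we may replace $[A,B]$ by $[M_0,B_0]$, and suppose that $\omega_0<0$ and $\Dr=\Delta$.

\medskip
\emph{Step 2. Proof of $(i)$.}
Apply Lemma \ref{hardy} with $\omega=0$, and then the equivalence of $(a)$ and $(c)$ in Proposition \ref{key}.

\medskip
\emph{Step 3. Proof of $(ii)$.}
By \eqref{solve} and \eqref{gam}, $\Gamma\mapsto(\mathsf C,\mathsf D)$ is a linear bijection from $\cL(\cG;\C)$ onto $\cL(X;\C)\times\C$. Moreover
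\[
\|\Delta\|_{H^2}^2=|\mathsf D|^2+\mathsf C\Phi\Phi^*\mathsf C^*,
\]
and $\Phi\Phi^*$ is invertible. Hence $\Delta$ determines $\Gamma$, and the functions $\Delta$ form a closed subspace $\mathcal H$ of $H^2$. The backward shift replaces $(\mathsf C,\mathsf D)$ by $(\mathsf CT,\mathsf C\mathsf B)$, so it preserves $\mathcal H$. Consequently $P_+(\bar ah)\in\mathcal H$ for $h\in\mathcal H$ and $a\in H^\infty$.

An outer function is determined by its boundary modulus up to a unimodular constant. This proves that the map in $(ii)$ is injective.

Let $h_1,h_2\in\mathcal H$ be the return differences of two laws. Let $h\in H^2$ be outer with $|h|^2=|h_1|^2+|h_2|^2$ on $\T$. The functions $a_j:=h_j/h$ belong to $H^\infty$, and $h=\bar a_1h_1+\bar a_2h_2$ on $\T$. Applying $P_+$, we get $h\in\mathcal H$. A sum of two scalar Muckenhoupt weights is a Muckenhoupt weight, so $h$ corresponds to a law by $(i)$. The weights of the laws therefore form a convex cone. The normalization is linear in the weight, and $(ii)$ follows.
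\end{proof}

\begin{proof}[Proof of Theorem \ref{convex}]
\emph{Step 1. The set $\mathfrak C$ is convex and is mapped into $\fF$.}
The function
\[
(Q,y)\mapsto\langle Q^{-1}y,y\rangle=\sup_{\psi\in X}\big(2\re\langle y,\psi\rangle-\langle Q\psi,\psi\rangle\big)
\]
is convex, and $Y$ is linear in $(Q,Z)$. Hence $\mathfrak C$ is convex.

For $\varphi\in X$, put $(x,u):=(Y\varphi,Z\varphi)$. By \eqref{solve}, $(x,u)\in\cG$ and $\wA x+Bu=\beta x-Q\varphi$. So \eqref{lmi} says exactly that
\begin{equation}\label{lyap}
2\re\langle Q^{-1}(\wA x+Bu),x\rangle+\|x\|^2+\|u\|^2\le0
\end{equation}
for all such pairs. If $x=0$, then \eqref{lyap} gives $u=0$, and hence $Q\varphi=0$. Thus $Y$ is injective.

The operator $M$ in \eqref{param} is dissipative for the inner product $\langle Q^{-1}\cdot,\cdot\rangle$, and $\beta-M$ is onto. By the Lumer--Phillips theorem in Hilbert space, $M$ is a generator. Also $K=ZQ^{-1}(\beta-M)\in\cL(D(M);U)$. Applying \eqref{lyap} along orbits gives exponential stability and the admissibility of $K$. Hence $(M,K)\in\fF$, and
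\begin{equation}\label{bound}
F_K=ZQ^{-1},\qquad P_K\le Q^{-1}.
\end{equation}

\medskip
\emph{Step 2. Every law is obtained.}
Define $\Lambda\in\cL(X)$, with $\Lambda\ge I$, by
\[
\langle\Lambda\varphi,\varphi\rangle:=\|\varphi\|^2+\int_0^\infty e^{-2\beta s}\|B^*S^*(s)\varphi\|^2ds,\qquad\varphi\in D(A^*).
\]
By $(H_2)$,
\[
e^{-2\beta t}\langle\Lambda S^*(t)\varphi,S^*(t)\varphi\rangle+\int_0^te^{-2\beta s}\|B^*S^*(s)\varphi\|^2ds\le\langle\Lambda\varphi,\varphi\rangle.
\]
Pair the Duhamel formula for \eqref{sys} with $e^{-\beta t}\varphi$, use the Cauchy--Schwarz inequality, and take the supremum over $\langle\Lambda\varphi,\varphi\rangle\le1$. This gives, for every solution,
\[
e^{-2\beta t}\langle\Lambda^{-1}y(t),y(t)\rangle\le\langle\Lambda^{-1}y(0),y(0)\rangle+\int_0^t\|u(s)\|^2ds.
\]
Let $(M,K)\in\fF$ and $x\in D(M)$. Apply this to $y=\cT(\cdot)x$ and differentiate at $t=0$. With $N:=(1+2\beta)^{-1}\Lambda^{-1}$, we get
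\[
2\re\langle NMx,x\rangle\le\|x\|^2+\|Kx\|^2.
\]
The definition of $P_K$ gives
\begin{equation}\label{cost}
2\re\langle P_KMx,x\rangle=-\|x\|^2-\|Kx\|^2.
\end{equation}
Put $Q_K:=(2P_K+N)^{-1}$ and $Z_K:=F_KQ_K$. The corresponding operator $Y$ is $(\beta-M)^{-1}Q_K$, and the last two displayed formulas give \eqref{lyap}. So $(Q_K,Z_K)\in\mathfrak C$, and its image is $(M,K)$.

\medskip
\emph{Step 3. The operator $P_K$ is strongly continuous on $\fF_r$.}
On $\fF_r$ we have $\|F_K\|^2\le r/(2\beta)$. So the topology is metrizable, and it suffices to consider sequences. Put
\[
R_K:=(\beta-M)^{-1}=(\beta-A)^{-1}+b(\beta)F_K,\qquad V_K:=2\beta R_K-I.
\]
By \eqref{lyap}, $V_K$ is a contraction for the inner product defined by $2P_K+N$. Hence $\|V_K^j\|\le c_r$ for all $j$, where $c_r$ is the same for all laws in $\fF_r$. By \eqref{cost},
\[
P_K-V_K^*P_KV_K=2\beta(R_K^*R_K+F_K^*F_K).
\]
Iterating, we obtain
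\begin{equation}\label{series}
P_K=2\beta\sum_{j=0}^{\ell-1}V_K^{*j}(R_K^*R_K+F_K^*F_K)V_K^j+V_K^{*\ell}P_KV_K^\ell.
\end{equation}
In particular $\sum_j\|V_K^jR_Kx\|^2<\infty$ for every $x$. Since $R_K$ has dense range, $V_K^j\to0$ strongly.

Let $(M_k,K_k)\to(M,K)$ in $\fF_r$. For fixed $\ell$, the finite sum in \eqref{series} and the operator $V_{K_k}^\ell$ converge strongly. Therefore
\[
\limsup_{k\to\infty}\|(P_{K_k}-P_K)x\|\le2rc_r\|V_K^\ell x\|.
\]
The right-hand side tends to zero as $\ell\to\infty$.

\medskip
\emph{Step 4. Contractibility.}
Fix $(Q_*,Z_*)\in\mathfrak C$. For a law $(M,K)$ and $t\in[0,1]$, consider the law associated with
\[
(Q_t,Z_t):=(1-t)(Q_K,Z_K)+t(Q_*,Z_*)\in\mathfrak C.
\]
On $\fF_r\times[0,1]$, the operators $Q_t$, $Q_t^{-1}$ and $Z_t$ are uniformly bounded. By Step 3, they and their adjoints are strongly continuous. By \eqref{bound}, we obtain a continuous map from $\fF_r\times[0,1]$ to some $\fF_{r'}$. Since $[0,1]$ is locally compact, these maps define a continuous map from $\fF\times[0,1]$ to $\fF$. It is the identity at $t=0$ and is constant at $t=1$.
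\end{proof}

\begin{proof}[Proof of Theorem \ref{parab}]
\emph{Step 1. Normalization of a closed loop.}
Let $(M,K)$ be a closed loop. Put $\beta_k:=2^k\beta_0$, where $\beta_0$ is large. Write $\Gamma^{(k)}$ for the constraint \eqref{gbeta} with $\beta=\beta_k$. Its return difference is
\[
\Delta^{(k)}(\lambda)=I-(\beta_k-\lambda)K(\beta_k-M)^{-1}b(\lambda).
\]
Admissibility of $K$ gives $\|K(\beta_k-M)^{-1}\|\le c\beta_k^{-1/2}$. By $(H_4)$,
\begin{equation}\label{dy}
\|\Delta^{(k)}(\lambda)-I\|\le c\beta_k^{-\delta}\quad\text{for }\lambda\in\C_{\omega_1}^+,\ \beta_k\le|\lambda|\le2\beta_k,
\end{equation}
with $c$ independent of $k$ and of the large number $\beta_0$.

The constraints $\Gamma^{(k)}$ and $\Gamma^{(k+1)}$ have the same kernel, so they differ by a left factor. Since $\Delta^{(k+1)}(\beta_{k+1})=I$, this factor is $\Delta^{(k)}(\beta_{k+1})$. Thus
\[
\Gamma^{(0)}=\Pi_k\Gamma^{(k)},\qquad\Pi_k:=\Delta^{(0)}(\beta_1)\cdots\Delta^{(k-1)}(\beta_k).
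\]
By \eqref{dy}, $\Pi_k$ converges in norm to an invertible operator $\Pi$. The constraint $\Gamma:=\Pi^{-1}\Gamma^{(0)}$ has return difference $\Delta=\Pi^{-1}\Pi_k\Delta^{(k)}$ for every $k$. By \eqref{dy} again, $\Delta(\lambda)\to I$ as $|\lambda|\to\infty$ in $\C_{\omega_1}^+$. This property determines the left factor, so $\Gamma$ is unique.

For large $\omega$, $\Delta^{\pm1}$ are bounded on $\C_\omega^+$. By Lemma \ref{hardy}, $C(\cdot-A)^{-1}x=-\Delta F(\cdot)x\in H^2(\C_\omega^+;U)$. Hence $C\in\cO$, and the closed loop is regular.

\medskip
\emph{Step 2. Every $C\in\cO$ occurs exactly once.}
By \eqref{solve} and \eqref{gam}, the operators $\Gamma\in\cL(\cG;U)$ with a given $C$ are parametrized by the value of $\Delta$ at one point. For all of them,
\[
\Delta(\lambda)-\Delta(\mu)=(\mu-\lambda)C(\mu-A)^{-1}b(\lambda).
\]
If $\mu\ge2\omega_1$ is real, then $\|C(\mu-A)^{-1}\|\le\|C\|_\cO\,\mu^{-1/2}$. So the right-hand side has norm at most $c\|C\|_\cO\,\mu^{-\delta}$ for $\lambda\in\C_{\omega_1}^+$ with $\mu\le|\lambda|\le2\mu$. Summing over dyadic values of $\mu$, we see that $\Delta$ has a limit at infinity in $\C_{\omega_1}^+$. Exactly one choice of $\Gamma$ makes this limit equal to $I$. For that choice, $\Delta-I$ depends linearly on $C$, and
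\begin{equation}\label{small}
\|\Delta(\lambda)-I\|\le c\|C\|_\cO|\lambda|^{-\delta},\qquad\lambda\in\C_{2\omega_1}^+.
\end{equation}
In particular $\Gamma$ is onto, and condition $(ii)$ of Lemma \ref{hardy} holds for large $\omega$. So $\Gamma$ defines a closed loop.

\medskip
\emph{Step 3. Openness.}
Consider a ball in $\cO$. By \eqref{small}, for $\omega$ large enough, $C\mapsto F$ is continuous from this ball to $\cL(X;H^2(\C_\omega^+;U))$. By Lemma \ref{hardy} and the admissibility of $B$, the map $C\mapsto\cT(t)\in\cL(X)$ is norm continuous for each $t$. Exponential stability means that $\|\cT(t)\|<1$ for some $t$, so it is an open condition.
\end{proof}

\section{Examples}\label{sec-ex}

\subsection{Stabilizing laws that are not of Salamon--Weiss type}

On $X=L^2(0,1)$, consider the conservative system
\[
y_t+y_\xi=0,\qquad y(t,0)=y(t,1)+u(t).
\]
By the method of characteristics, the control operator is admissible and the system is exactly controllable. We identify $\cG$ with the Sobolev space $W^{1,2}(0,1)$ through $u=y(0)-y(1)$. Then $b(\lambda)=e^{-\lambda\xi}/(1-e^{-\lambda})$.

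The constraint $\Gamma_0y:=y(0)$ gives a nilpotent semigroup, and $\Delta_0(\lambda)=(1-e^{-\lambda})^{-1}$. It defines a law of Salamon--Weiss type. With this reference law, $\Dr(\lambda)=\Gamma(e^{-\lambda\cdot})$.

\begin{proposition}
Let $0<\alpha<1$. The constraint $\Gamma y:=\int_0^1\xi^{\alpha-1}y(\xi)\,d\xi$ defines a stabilizing feedback law if and only if $\alpha<\frac12$. None of these laws is of Salamon--Weiss type.
\end{proposition}

\begin{proof}
Integration by parts gives
\[
\lambda\Dr(\lambda)=1-e^{-\lambda}+(1-\alpha)\int_0^1\xi^{\alpha-2}(1-e^{-\lambda\xi})\,d\xi.
\]
The right-hand side has positive real part when $\re\lambda\ge0$ and $\lambda\ne0$. Also $\Dr(0)=1/\alpha$. Thus $\Dr$ has no zero in $\overline{\C_0^+}$.

Write $\int_0^1=\int_0^\infty-\int_1^\infty$ and integrate the last term by parts. This gives $\Dr(\lambda)=c_\alpha\lambda^{-\alpha}+O(|\lambda|^{-1})$ uniformly in $\C_0^+$, with $c_\alpha>0$. So $(1+\lambda)^\alpha\Dr(\lambda)$ and its reciprocal are bounded on $\overline{\C_0^+}$. Hence $\Dr$ is outer, and $|\Dr(i\tau)|^2$ is comparable to $(1+|\tau|)^{-2\alpha}$. This is a Muckenhoupt weight exactly when $2\alpha<1$, and Corollary \ref{nyq} applies. Finally, $\Delta(\lambda)\to0$ as $\lambda\to+\infty$, so $\Delta^{-1}$ is unbounded on every right half-plane.
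\end{proof}

Weakly singular kernels of this kind were studied for neutral equations in \cite{BHS}. Here they show that the two frameworks in $(P2)$ can contain different laws.

\subsection{The resolvent inequality alone is not sufficient}

On $X=L^2(\R^+)$, consider
\[
y_t+y_\xi+y=0,\qquad y(t,0)=u(t).
\]
Assumptions $(H_1)$--$(H_3)$ hold with $\omega_0=-1$. Here $\cG=W^{1,2}(\R^+)$ and $b(\lambda)=e^{-(\lambda+1)\xi}$.

\begin{proposition}
For this system there is a constraint that satisfies \eqref{res} but defines no closed loop.
\end{proposition}

\begin{proof}
Let $E$ be the set of nonnegative integers whose digits in base $4$ are all $0$ or $1$. Put $d(\tau):=\operatorname{dist}(\tau,E)$ and $w:=(1+d)^{3/4}$. For $0\le j\le k$, an interval of length $4^k$ meets $E$ in a set covered by $c2^{k-j}$ intervals of length $4^j$. Hence, for every bounded interval $I$,
\begin{equation}\label{por}
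|\{s\in I:d(s)<t\}|\le c(t|I|)^{1/2},\qquad0<t\le|I|.
\end{equation}

Let $h$ be an outer function on $\C_0^+$ with $|h(i\tau)|^2=w(\tau)$. Then $h(\mu)/(1+\mu)$ is the Laplace transform of some $k_0\in L^2(\R^+)$. The constraint $\Gamma y:=\int_0^\infty k_0(y-y')\,d\xi$ has return difference $\Delta(\lambda)=h(\lambda+1)$.

Let $\mu=\lambda+1=\sigma+i\tau$ with $\sigma\ge1$. Put $r:=\sigma+d(\tau)$, and let $\pi_\mu$ be the Poisson measure on $\R$ for the point $\mu$. We claim that
\begin{equation}\label{pois}
c^{-1}r^{3/4}\le|h(\mu)|^2\le\int w\,d\pi_\mu\le c\,r^{3/4}.
\end{equation}
The middle inequality is Jensen's inequality. The last one follows from $1+d(s)\le r+|s-\tau|$.

For the first one, let $0<\varepsilon<\frac14$. If $\sigma\ge r/2$, the density of $\pi_\mu$ is at most $cr/(r^2+(s-\tau)^2)$ everywhere. If $\sigma<r/2$, the same bound holds on $\{d<\varepsilon r\}$, because this set is at distance at least $r/4$ from $\tau$. Applying \eqref{por} on the intervals $|s-\tau|\le2^jr$ and summing, we get $\pi_\mu\{d<\varepsilon r\}\le c\varepsilon^{1/2}$. Thus $\int\log^+(r/d)\,d\pi_\mu\le c$, and
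\[
\log|h(\mu)|^2=\tfrac34\int\log(1+d)\,d\pi_\mu\ge\tfrac34\log r-c.
\]
This proves \eqref{pois}.

For $\re\eta>0$, the functional $C(\lambda-A)^{-1}$ maps $e^{-\eta\xi}$ to $(h(\eta)-h(\mu))/(\mu-\eta)$. By Plancherel's theorem and \eqref{pois},
\[
\|C(\lambda-A)^{-1}\|^2=\frac1{2\sigma}\Big(\int w\,d\pi_\mu-|h(\mu)|^2\Big)\le\frac c\sigma|h(\mu)|^2.
\]
So $\|F(\lambda)\|^2\le c/(1+\re\lambda)$ on $\C_0^+$. Together with \eqref{solve} and \eqref{gam}, this gives \eqref{res}.

By \eqref{pois}, $W_\omega$ is comparable to $w$ for each fixed $\omega>0$. Consider the interval $[0,4^k]$. The mean of $w$ on it is at least $c^{-1}4^{3k/4}$, since $E$ does not meet $(4^k/3,4^k)$. The mean of $w^{-1}$ is at least $c^{-1}4^{-k/2}$, since the interval contains at least $2^k$ points of $E$. The product of the two means is unbounded as $k\to\infty$. Hence no $W_\omega$ with $\omega>0$ is a Muckenhoupt weight. By the proof of Theorem \ref{main}$(i)$, a closed loop would make $W_\omega$ a Muckenhoupt weight for all large $\omega$. So $\Gamma$ defines no closed loop.
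\end{proof}

\end{document}
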